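\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\h}{\boldsymbol{h}}
\newcommand{\e}{\boldsymbol{e}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bd}{\boldsymbol{d}}
\newcommand{\bS}{\boldsymbol{S}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\bL}{\boldsymbol{\Lambda}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\MI}{\mathrm{I}}
\newcommand{\Fi}{\mathcal{J}}
\DeclareMathOperator{\ent}{ent}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\providecommand{\abs}[1]{\lvert#1\rvert}
\providecommand{\norm}[1]{\lVert#1\rVert}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
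\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{The Rate of Complete Traceability Fingerprinting Codes for Linear Attack and Strong Adversarial Noise, up to a Factor $(\log\log t)^2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study binary multimedia fingerprinting codes of length $n\to\infty$ that identify, with zero error, every member of a coalition of at most $t$ users, where $t$ is large. The coalition mixes its copies with coefficients not smaller than $\lambda$, $\lambda\le 1/(2t)$, and adds adversarial noise of norm at most $\varepsilon\lambda\sqrt n$. For the averaging attack the optimal rate is known to be $\Theta(\log t/t)$. We prove that for linear attacks the rate is $O((\varepsilon^{-2}+(\log\log t)^2)/t)$. For every small constant $\varepsilon$ the optimal rate is therefore $1/t$ up to a factor $O((\log\log t)^2)$. If $\varepsilon\le t^{-\beta}$ with a constant $\beta>0$, the optimal rate is again $\Theta(\log t/t)$. For small constant $\varepsilon$ we also show that the rate drops when the relative deviation of the coefficients from equal ones reaches $t^{-1/2}$, up to logarithmic factors.
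\end{abstract}

\section{Introduction}

A multimedia fingerprinting code assigns a different watermark to each buyer of a file. Several buyers may mix their copies and add noise, and the dealer has to recognize all of them from the result~\cite{trappe,cheng,egorova19}. Fan et al.~\cite{fan} showed that this is impossible if the coefficients of the mixture may be arbitrarily small. For equal coefficients, that is, for the averaging attack, Egorova et al.~\cite{egorova20} constructed codes of rate $\Omega(1/t)$, where $t$ bounds the size of the coalition. Vorobyev~\cite{vorobyev} raised the rate to the optimal order $\log t/t$ and asked what can be done for noisy linear attacks whose coefficients are only bounded from below. For recent work on other tracing problems in multimedia fingerprinting see~\cite{jiang,yang}.

We show that the answer depends on the strength of the noise. If the noise is smaller than the trace of the lightest pirate by a power of $t$, then random codes still have rate $\Theta(\log t/t)$. Our main result concerns strong noise, whose norm is a small constant fraction of this trace. The averaging attack can still be handled at rate $\Theta(\log t/t)$, but every code for linear attacks has rate $O((\log\log t)^2/t)$. To force this loss the pirates need to change their equal coefficients only by a relative amount $t^{-1/2+o(1)}$, and the exponent $1/2$ is exact.

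The upper bound follows from a geometric theorem about arbitrary real vectors. Among $e^{3\rho n}$ points in $\R^n$, with $\rho$ small and $n$ large, there are two whose difference is approximated, to within any fixed fraction of the diameter, by a combination of $O(\rho^{-1}(\log\log\rho^{-1})^2)$ of the points with small coefficients.

Section~\ref{sec:problem} contains the definitions and the earlier bounds. The upper bound is proved in Section~\ref{sec:upper}, and the lower bounds in Section~\ref{sec:lower}. Section~\ref{sec:conclusion} lists the questions that remain open.

\section{Problem statement}\label{sec:problem}

We write $[M]=\{1,\ldots,M\}$, and $\one_I$ is the indicator vector of a set $I$, with $\one_i=\one_{\{i\}}$. The Euclidean norm is $\norm{\cdot}$. A vector is $s$-sparse if it has at most $s$ nonzero entries. For symmetric matrices $\langle U,V\rangle=\tr(UV)$, and $\norm{\cdot}_F$, $\norm{\cdot}_{\tr}$, $\norm{\cdot}_{op}$ are the Frobenius, trace and operator norms. The letters $C,c$ stand for positive absolute constants, which may change from line to line.

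We use the model of~\cite{egorova19,vorobyev}. A code is a matrix $H\in\{0,1\}^{n\times M}$, and its rate is $n^{-1}\log_2M$. The column $\h_i$ lists the coordinates of the $i$th watermark in an orthonormal system. After subtracting the host signal from a forged copy, the dealer obtains the syndrome
$$
\bS=H\bL+\e,\qquad \norm{\e}\le\delta .
$$
The \emph{attack vector} $\bL=(\lambda_1,\ldots,\lambda_M)^T$ is a $t$-sparse probability vector. Its support $I$ is the coalition.

\begin{definition}
An attack vector with support $I$ is $\lambda$-bounded if $\lambda_i\ge\lambda$ for all $i\in I$. It is $\theta$-balanced if $1-\theta\le\abs{I}\lambda_i\le1+\theta$ for all $i\in I$.
\end{definition}

\begin{definition}
A code $H$ has complete traceability for a class of attack vectors and noise $\delta$ if $\norm{H\bL-H\bL'}>2\delta$ for any two vectors $\bL,\bL'$ of this class with different supports.
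\end{definition}

Let $R_L(n,t,\lambda,\varepsilon)$ be the largest rate of such a code for $\lambda$-bounded attacks and $\delta=\varepsilon\lambda\sqrt n$. Let $R_B(n,t,\theta,\varepsilon)$ be the largest rate for $\theta$-balanced attacks and $\delta=\varepsilon\sqrt n/t$. Replacing a pirate with coefficient $\lambda$ by another user moves the syndrome by at most $\lambda\sqrt n$. Hence a constant $\varepsilon$ is the strongest noise that a code can resist.

The averaging attack is the case $\theta=0$. It was proved in~\cite{vorobyev} that the rate $\Theta(\log t/t)$ is attainable for it when $\varepsilon\le c/t$. Conversely, the sums of $t$ columns must be distinct, so $\binom Mt\le(t+1)^n$. For $\lambda\le1/t$ and every $\theta\ge0$ this gives
\begin{equation}\label{eq:count}
\limsup_{n\to\infty}R_L,\ \limsup_{n\to\infty}R_B\le\frac{\log_2(t+1)}t .
\end{equation}

\begin{remark}
We know of no earlier upper bound of smaller order than~\eqref{eq:count}. The rank bound of Alon~\cite{alon}, combined with Maurey's sampling argument~\cite{pisier}, leads to $O(\varepsilon^{-2}\log t/t)$. Lower bounds on the number of measurements in sparse recovery, such as~\cite{doba,chen}, concern other noise models or other recovery guarantees.
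\end{remark}

\section{Upper bound on the rate of complete traceability codes}\label{sec:upper}

Our main result is the following.

\begin{theorem}\label{th:upper}
Let $t$ exceed an absolute constant, $0<\varepsilon\le1$ and $0<\lambda\le1/(2t)$. Then
$$
\limsup_{n\to\infty}R_L(n,t,\lambda,\varepsilon)\le C\,\frac{\varepsilon^{-2}+(\ln\ln t)^2}{t}.
$$
The same bound holds for $R_B(n,t,\theta,\varepsilon)$ if $\theta\ge(\ln t)^{27}/\sqrt t$.
\end{theorem}

It is a consequence of a statement that does not use the binary alphabet.

\begin{theorem}\label{th:geom}
There are absolute constants $C_0\ge1$ and $\rho_0>0$ with the following property. Let $0<\rho\le\rho_0$, $L=\ln(1/\rho)$, $1/L\le\varepsilon\le1$ and $n\ge20L/\rho$. Let $H$ be a real $n\times M$ matrix with $M\ge e^{3\rho n}$ and $\norm{\h_i-\h_j}\le\sqrt n$ for all $i,j$. Then there are indices $i_0\ne i_1$ and a vector $\bu\in\R^M$ with zero sum of entries such that
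$$
\norm{\h_{i_0}-\h_{i_1}-H\bu}\le C_0\varepsilon\sqrt n,\quad
\abs{\supp\bu}\le C_0\frac{\varepsilon^{-2}+(\ln L)^2}{\rho},\quad
\norm{\bu}_\infty\le L^{25}\sqrt\rho .
$$
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
By~\eqref{eq:count} we may assume $\varepsilon\ge1/\sqrt{\ln t}$. Put $\rho=2C_0^3(\varepsilon^{-2}+(\ln\ln t)^2)/t$, so that $\frac12\ln t\le L\le\ln t$. Suppose that $n$ is large and $M\ge e^{3\rho n}$. Apply Theorem~\ref{th:geom} with $\varepsilon/C_0$ in place of $\varepsilon$. We obtain a vector $\bv=\one_{i_0}-\one_{i_1}-\bu$ with zero sum such that
$$
\norm{H\bv}\le\varepsilon\sqrt n,\qquad\abs{\supp\bu}\le t/2,\qquad\norm{\bu}_\infty\le\alpha:=(\ln t)^{26}/\sqrt t.
$$
Choose a set $I$ of $t-1$ users that avoids $i_0,i_1$ and contains the rest of $\supp\bv$. For $0<\tau\le1/t$ put
$$
\bL'=-\tau v_{i_1}\one_{i_1}+\frac{1+\tau v_{i_1}}{t-1}\one_I,\qquad \bL=\bL'+\tau\bv .
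$$
These are attack vectors with supports $I\cup\{i_1\}$ and $I\cup\{i_0\}$. Their entries on $I$ are at least $(1-2\alpha)/t$, their other nonzero entries are at least $(1-\alpha)\tau$, and $\norm{H\bL-H\bL'}\le\tau\varepsilon\sqrt n$. For $\tau=2\lambda$ both vectors are $\lambda$-bounded, and for $\tau=1/t$ both are $2\alpha$-balanced. In either case complete traceability fails. Thus the rate is at most $3\rho/\ln2$.
\end{proof}

The proof of Theorem~\ref{th:geom} has three steps. First we choose a distribution on differences of columns whose covariance hardly changes when a little information is revealed. Then we show that a suitable Gaussian vector is very close to a sparse combination of columns. Finally we show that one difference of columns is close to a sparse combination plus two such Gaussian vectors. These Gaussian vectors are longer than the columns by a power of $L$, but the cost of the second step depends only on the logarithm of the required precision.

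Some of the ideas have antecedents. Paying entropy for control of covariances is the theme of~\cite{raghavendra,eldan}, and the proof of~\eqref{eq:subg} is Banaszczyk's argument for lattices~\cite{banaszczyk}. Our transport estimates use Stein kernels, as in~\cite{lnp}, and the Hamilton--Jacobi method of~\cite{bgl}. Smoothing by convolution at many scales is in the spirit of~\cite{hochman}.

\subsection{Tools}

Below $Z$ is a standard Gaussian vector in $\R^n$ and $g$, with or without indices, is a standard Gaussian number. They are independent of everything else unless a coupling is specified. We write $\KL$ for relative entropy, $\MI$ for mutual information, $\ent$ for differential entropy, and $W_1,W_2$ for the Euclidean Wasserstein distances. All logarithms are natural. The Fisher information of a vector $X$ with density $\varphi$ is $\Fi(X)=\E\norm{\nabla\ln\varphi(X)}^2$. We apply $\ent$ and $\Fi$ only to finite mixtures of nondegenerate Gaussian laws. The following facts are known.

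\begin{itemize}
\item[(T1)] $\E_PF\le\KL(P\|Q)+\ln\E_Qe^F$.

\item[(T2)] Adding an independent vector does not decrease $\ent$ and does not increase $\Fi$. Moreover, $\frac{d}{dx}\ent(X+\sqrt xZ)=\frac12\Fi(X+\sqrt xZ)$.

\item[(T3)] The HWI inequality~\cite{otto}, \cite[Chapter 20]{villani}: $\ent(X')-\ent(X)\le W_2(X,X')\sqrt{\Fi(X)}$.

\item[(T4)] Talagrand's inequality~\cite{talagrand}: if $Q$ is Gaussian with covariance $\preceq\Id$, then $W_2^2(P,Q)\le2\KL(P\|Q)$.

\item[(T5)] For a bounded Lipschitz function $f$ let $Q_rf(z)=\inf_y\{f(y)+\norm{z-y}^2/(2r)\}$. This function is Lipschitz in $(r,z)$, and $\partial_rQ_rf=-\frac12\norm{\nabla Q_rf}^2$ almost everywhere. Also $\frac14W_2^2(X,X')=\sup_f\{\E Q_2f(X')-\E f(X)\}$, and $W_1(X,X')$ is the supremum of $\E f(X')-\E f(X)$ over bounded $1$-Lipschitz $f$; see~\cite{bgl,villani}.

\item[(T6)] For every bounded $1$-Lipschitz $f$ and $r>0$ there is a smooth $1$-Lipschitz $F$ with $\abs{F-f}\le2r$ and $\norm{\nabla^2F}_{op}\le1/r$. This is the Lasry--Lions regularization~\cite{lasry}, followed by mollification.

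\item[(T7)] The quantum Pinsker inequality~\cite{watrous}: if $G,G'\succeq0$ have trace $1$, then $\tr G(\ln G-\ln G')\ge\frac12\norm{G-G'}_{\tr}^2$.

\item[(T8)] The Lata{\l}a--Nayar theorem~\cite{latala}. For a bounded random vector $X$ in $\R^n$ and $p\ge2$ put $\norm{z}_*=\sup\{\abs{\langle r,z\rangle}:\E\abs{\langle r,X\rangle}^p\le1\}$. Then $(\E\norm{X}_*^p)^{1/p}\le2\sqrt{e(n+p)/p}$.
\end{itemize}

For the rest of the section we assume the conditions of Theorem~\ref{th:geom}, with $\rho_0$ small enough. Choose an integer $q$ such that $\sigma=3^{-q/2}$ lies in $[L^{-4}/2,L^{-4}]$, and set
$$
m=5q,\qquad\eta=\sigma^6,\qquad\kappa=\frac{\rho}{\ln(1/\eta)},\qquad k=\lceil C_*/\kappa\rceil .
$$
The absolute constant $C_*$ is chosen in Lemma~\ref{lem:smooth}. Note that $\kappa\le\rho$, $m=O(\ln L)$ and $k=O(\rho^{-1}\ln L)$.

\subsection{A regular distribution on pairs of columns}

For a pair $\omega=(i,j)\in[M]^2$ let $\bd(\omega)=\one_i-\one_j$ and $\xi=\xi(\omega)=H\bd(\omega)$. Thus $\norm\xi^2\le n$.

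\begin{lemma}\label{lem:regular}
There are a distribution $\nu$ on $[M]^2$, invariant under swapping the two indices, and a positive definite matrix $A$ with the following properties.
\begin{enumerate}
\item A pair drawn from $\nu$ contains any given index with probability at most $2e^{-\rho n}$. Its two indices coincide with probability at most $e^{-\rho n}$.
\item $A^{-1}=\E_\nu\xi\xi^T+\eta^2\Id$.
\item For all $r\in\R^n$,
\begin{equation}\label{eq:subg}
\ln\E_\nu e^{\langle r,\xi\rangle}\le\norm r^2/(2\rho).
\end{equation}
\item Put $\zeta=A^{1/2}\xi$ and $D=\eta^2A$. For every symmetric $W\preceq\Id/4$,
\begin{equation}\label{eq:quad}
\ln\E_\nu\exp\left(\kappa\langle\zeta\zeta^T+D-\Id,W\rangle\right)\le2\kappa\norm W_F^2 .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
For a positive definite $A$ define
$$
\mathcal Z(A)=\sum_\omega e^{-\xi^T(\kappa A+\rho\Id)\xi/2},\qquad
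\Psi(A)=\ln\mathcal Z(A)+\frac\kappa2\left(\ln\det A-\eta^2\tr A\right).
$$
We have $M\le\mathcal Z(A)\le M^2$. So $\Psi\to-\infty$ when an eigenvalue of $A$ tends to $0$ or to $\infty$, and $\Psi$ has a maximizer $A$. Let $\nu$ be proportional to the terms of $\mathcal Z(A)$. Claim 2 is the equation $\nabla\Psi(A)=0$.

We have $\Psi(A)\ge\Psi(\Id)\ge2\ln M-\rho n/2-\kappa n$ and $\ln\det A-\eta^2\tr A\le n(2\ln(1/\eta)-1)$. Hence $\ln\mathcal Z(A)\ge2\ln M-2\rho n$. Therefore $\nu(\omega)\le e^{2\rho n}/M^2$, which gives claim 1.

Let $U=\kappa A+\rho\Id$ and let $G$ be a centered Gaussian vector with covariance $U$. For every $z\in\R^n$,
$$
\sum_\omega e^{-(\xi-z)^TU(\xi-z)/2}
=\E\Big[e^{-\mathrm i\langle G,z\rangle}\Big|\sum_{j}e^{\mathrm i\langle G,\h_j\rangle}\Big|^2\Big]\le\mathcal Z(A).
$$
For $z=U^{-1}r$ this reads $\ln\E_\nu e^{\langle r,\xi\rangle}\le r^TU^{-1}r/2$, and claim 3 follows.

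Finally, the inequality $\Psi(A^{1/2}(\Id-2W)A^{1/2})\le\Psi(A)$ says that the left side of~\eqref{eq:quad} is at most $-\kappa(\frac12\ln\det(\Id-2W)+\tr W)$. It remains to use $-\frac12\ln(1-2w)-w\le2w^2$ for $w\le1/4$.
\end{proof}

Suppose that $\omega\sim\nu$, that $X$ is jointly distributed with $\omega$, and that $W(X)\preceq\Id/4$. Applying (T1) and~\eqref{eq:quad} to the conditional law of $\omega$ given $X$, we get
\begin{equation}\label{eq:info}
\E\langle\zeta\zeta^T+D-\Id,W(X)\rangle\le\MI(\omega;X)/\kappa+2\,\E\norm{W(X)}_F^2 .
\end{equation}

\subsection{Sparse approximation of a Gaussian vector}

Let $\bar\omega=(\omega_1,\ldots,\omega_k)$ consist of independent samples from $\nu$, and put $T=D+k^{-1}\sum_j\zeta_j\zeta_j^T$. Let $Y$ be independent of $\bar\omega$, with a law that is a finite mixture of possibly degenerate Gaussians. For $\beta\ge0$ and $x>0$ put
$$
X(\beta,x)=Y+(\beta T+x\,\Id)^{1/2}Z .
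$$
Write $\gamma=324/(k\kappa)$. The next lemma allows us to exchange isotropic noise for noise with covariance $T$.

\begin{lemma}\label{lem:replace}
Suppose that $\MI(\bar\omega;X(\beta+9x\tau,10x-9x\tau))\le\Delta$ for all $\tau\in[0,1]$. Then for all $\tau\in[0,1]$
$$
W_2^2\big(X(\beta+9x\tau,11x-9x\tau),\,X(\beta,11x)\big)\le\gamma x\Delta .
$$
\end{lemma}

\begin{proof}
By scaling we may take $x=1$. Let $X_\tau=X(\beta+9\tau,10-9\tau)$. For a bounded Lipschitz $f$ put $\Phi_\tau(z)=\E\,Q_{1+\tau}f(z+Z)$. The function $Q_rf(z)-\norm z^2/(2r)$ is concave, so $\nabla^2\Phi_\tau\preceq\Id$. Gaussian integration by parts gives $\partial_a\partial_b\Phi_\tau(z)=\E\,Z_a\,\partial_bQ_{1+\tau}f(z+Z)$. By Bessel's inequality and (T5), for almost every $\tau$,
$$
\norm{\nabla^2\Phi_\tau(z)}_F^2\le\E\norm{\nabla Q_{1+\tau}f(z+Z)}^2=-2\partial_\tau\Phi_\tau(z).
$$
Given $\bar\omega$ and $Y$, the vector $X_\tau$ is Gaussian, and the derivative of its covariance is $9(T-\Id)$. Hence the Lipschitz function $\tau\mapsto\E\Phi_\tau(X_\tau)$ satisfies, almost everywhere,
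$$
\frac d{d\tau}\E\Phi_\tau(X_\tau)\le-\frac12\E\norm{\nabla^2\Phi_\tau(X_\tau)}_F^2+\frac92\E\langle T-\Id,\nabla^2\Phi_\tau(X_\tau)\rangle .
$$
Apply~\eqref{eq:info} to each $\omega_j$ with $W=\nabla^2\Phi_\tau/18$. By independence, $\sum_j\MI(\omega_j;X_\tau)\le\Delta$. The terms with the Frobenius norm cancel, and the derivative is at most $81\Delta/(k\kappa)=\gamma\Delta/4$. Since $Q_2f\le Q_{1+\tau}f\le f$, we obtain
$$
\E Q_2f(X_\tau+Z)\le\E\Phi_\tau(X_\tau)\le\E f(X_0+Z)+\gamma\Delta/4 .
$$
The duality in (T5) completes the proof.
\end{proof}

We measure the roughness of $Y$ at all small scales by
$$
\mathcal N(Y)=\sup_{i=0,1,2,\ldots}6^{-i}\,\Fi(Y+3^{-i/2}Z).
$$
By (T2), $\mathcal N(Y)\le n$.

\begin{lemma}\label{lem:smooth}
If $C_*$ is large enough, then $Y'=\sqrt3\,(Y+(2T)^{1/2}Z)$ satisfies $\mathcal N(Y')\le\mathcal N(Y)/2$.
\end{lemma}

\begin{proof}
We may assume $\gamma\le1$. Let $E(\beta,x)$ and $J(\beta,x)$ be the entropy and the Fisher information of $X(\beta,x)$. Put $f_i=3^{-i}J(0,3^{-i})$ and $F_i=f_0+\ldots+f_i$. Then $f_i\le2^i\mathcal N(Y)$ and $F_i\le2^{i+1}\mathcal N(Y)$. By (T2), for $x'\ge x$,
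\begin{equation}\label{eq:mono}
J(\beta,x')\le J(0,x),\qquad\MI(\bar\omega;X(\beta,x'))\le E(\beta,x')-E(0,x).
\end{equation}

\textit{The largest scale.} Let $\Delta_0=\sup_{\tau\in[0,1]}E(9\tau,11-9\tau)-E(0,1)$, which is finite. By~\eqref{eq:mono} and (T2), Lemma~\ref{lem:replace} applies with $\beta=0$, $x=1$ and $\Delta=\Delta_0$. Together with (T3) it gives
$$
\Delta_0\le E(0,11)-E(0,1)+\sqrt{\gamma\Delta_0f_0}\le5f_0+(\Delta_0+f_0)/2 .
$$
So $\Delta_0\le11f_0$. By (T2) we also have $E(0,1)-E(0,3^{-i})\le f_1+\ldots+f_i$. Since $E$ increases in its second argument,
\begin{equation}\label{eq:budget}
E(\beta,x')-E(0,3^{-i})\le11F_i\qquad\text{for }\beta\le9,\ x'\le2 .
\end{equation}

\textit{Smaller scales.} Let $l\ge0$, $x=3^{-l-2}$ and $0\le\beta\le2-9x$. By~\eqref{eq:mono} and~\eqref{eq:budget}, Lemma~\ref{lem:replace} applies with $\Delta=11F_{l+2}$. So the $W_2$ distance between $X(\beta+9x,2x)$ and $X(\beta,11x)$ is at most $\sqrt{11\gamma xF_{l+2}}$. Adding the same independent noise to both, we get this bound also for $X(\beta+9x,3x)$ and $X(\beta,12x)$. All four vectors have Fisher information at most $f_{l+2}/x$. By (T3), within each pair the entropies differ by at most $\sqrt{11\gamma}\,F_{l+2}$. Therefore
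\begin{align*}
\tfrac x2J(\beta+9x,3x)&\le E(\beta+9x,3x)-E(\beta+9x,2x)\\
&\le E(\beta,12x)-E(\beta,11x)+2\sqrt{11\gamma}\,F_{l+2}\\
&\le\tfrac x2J(\beta,9x)+2\sqrt{11\gamma}\,F_{l+2}.
\end{align*}
In other words,
$$
J(\beta+3^{-l},3^{-l-1})\le J(\beta,3^{-l})+4\sqrt{11\gamma}\;3^{l+2}F_{l+2}.
$$
Fix $i\ge0$ and use this for $l=0,\ldots,i$ in turn, starting from $\beta=2-\sum_{l\le i}3^{-l}>0$. Since $J(\beta,1)\le f_0$, we get
$$
3^{-i}\Fi(Y'+3^{-i/2}Z)=3^{-i-1}J(2,3^{-i-1})\le f_0/3+18\sqrt{11\gamma}\,F_{i+2}.
$$
Thus $\mathcal N(Y')\le(1/3+144\sqrt{11\gamma})\,\mathcal N(Y)$. As $\gamma\le324/C_*$, the lemma follows.
\end{proof}

From now on $\Gamma$ denotes a centered Gaussian vector with covariance $(A+\Id)^{-1}$. Define the random coefficient vector
\begin{equation}\label{eq:mask}
\bu^*=\sum_{j=1}^m\sum_{l=1}^k\sqrt{2\cdot3^j/k}\;g_{jl}\,\bd(\omega_{jl}),
\end{equation}
where the $\omega_{jl}$ are independent samples from $\nu$.

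\begin{proposition}\label{pr:gauss}
There is a coupling of $\Gamma$ with two vectors $\bu',\bu''$, each distributed as $\bu^*$, such that
$$
\E\norm{\Gamma-H(\bu'-\bu'')/\sqrt2}\le4\sigma\sqrt n .
$$
\end{proposition}

\begin{proof}
Start from $Y=0$ and apply Lemma~\ref{lem:smooth} $m$ times, with fresh samples each time. The resulting vector $Y_m$ has $\mathcal N(Y_m)\le2^{-m}n$, so
$$
\Fi(Y_m+\sigma Z)\le6^q2^{-5q}n\le\sigma^2n .
$$
Comparing conditional covariances, we see that $A^{-1/2}(Y_m+\sigma Z)$ has the law of $H\bu'+N'$. Here $\bu'$ is a copy of $\bu^*$, and $N'$ is an independent centered Gaussian vector with covariance $2\eta^2\sum_{j=1}^m3^j\,\Id+\sigma^2A^{-1}$. Since $3^m\eta^2=\sigma^2$ and $\tr A^{-1}\le2n$, we have $\E\norm{N'}^2\le5\sigma^2n$.

Let $\Gamma'$ be an independent copy of $\Gamma$ and put $U=\Gamma'+H\bu'+N'$. The covariance of $A^{1/2}\Gamma'$ is at most $\Id$. By (T2),
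$$
\MI(\Gamma';U)\le\ent(Y_m+\sqrt{1+\sigma^2}\,Z)-\ent(Y_m+\sigma Z)\le\sigma^2n/2 .
$$
Let $(\Gamma'',\bu'',N'')$ be a conditionally independent copy of $(\Gamma',\bu',N')$ given $U$. Then
$$
\Gamma''-\Gamma'=H(\bu'-\bu'')+N'-N'',\qquad\MI(\Gamma';\Gamma'')\le\sigma^2n/2 .
$$
Apply (T4) to the conditional law of $\Gamma''$ given $\Gamma'$. We obtain a copy $\Gamma'''$ of $\Gamma$, independent of $\Gamma'$, with $\E\norm{\Gamma'''-\Gamma''}^2\le\sigma^2n$. The vector $(\Gamma'''-\Gamma')/\sqrt2$ has the law of $\Gamma$. Its expected distance from $H(\bu'-\bu'')/\sqrt2$ is at most $(1+2\sqrt5)\sigma\sqrt{n/2}\le4\sigma\sqrt n$.
\end{proof}

\subsection{Hiding one pair of users}

Put $p=\rho n/(10L)\ge2$ and $B=10\sqrt{n/p}$.

\begin{lemma}\label{lem:tilt}
There are a pair $\omega_0=(i_0,i_1)$ with $i_0\ne i_1$ and a distribution $\mu$ on $[M]^2$ such that
$$
B\,\E_\mu\xi=\xi(\omega_0),\qquad\KL(\mu\|\nu)\le2p,\qquad\E_\mu\,\xi^T(A+\Id)\xi\le3n .
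$$
A pair drawn from $\mu$ contains any given index with probability at most $6\rho^{10}$.
\end{lemma}

\begin{proof}
Apply (T8) to $\xi$ under $\nu$. By Markov's inequality, $\norm\xi_*\le B$ with probability at least $3/4$. By claim 1 of Lemma~\ref{lem:regular}, this holds for some pair $\omega_0$ with distinct indices. Let $p'=p/(p-1)$. The Hahn--Banach theorem gives a function $\psi$ with $\norm\psi_{L_{p'}(\nu)}\le B$ and $\xi(\omega_0)=\E_\nu\psi\xi$.

Swapping the indices preserves $\nu$ and changes the sign of $\xi$. So the identity remains true if we replace $\psi(i,j)$ by the nonnegative function $\psi_+(i,j)+\psi_-(j,i)$, and then add the constant from $[0,B]$ that makes its mean equal to $B$. After division by $B$ we have a probability density $\varphi$ with $\norm\varphi_{L_{p'}(\nu)}\le3$. Let $\mu=\varphi\nu$.

By Jensen's inequality, $\KL(\mu\|\nu)\le(p-1)\ln\E_\nu\varphi^{p'}\le p\ln3$. By H\"older's inequality, a given index occurs with probability at most $3(2e^{-\rho n})^{1/p}\le6\rho^{10}$. Finally, (T1) and~\eqref{eq:quad} with $W=\Id/4$ give $\E_\mu\xi^TA\xi\le3n/2+8p/\kappa\le2n$, because $p/\kappa=O(n\ln L/L)$.
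\end{proof}

Let now $\omega\sim\mu$. For a random variable $y$ jointly distributed with $\omega$ write $m_y=\E[\xi\mid y]$ and $T_y=\E[\xi\xi^T\mid y]$. Put $N=\lceil L^3\rceil$.

\begin{lemma}\label{lem:pin}
There is a random variable $y$ with $\E\norm{m_y}^2\le n/L$ and the following property. For every $z$ jointly distributed with $(\omega,y)$ such that $\MI(\omega;z\mid y)\le p/N$,
\begin{equation}\label{eq:pin}
\E\big\lVert\E[(\xi-m_y)(\xi-m_y)^T\mid y,z]-T_y\big\rVert_{\tr}\le11n/L .
\end{equation}
\end{lemma}

\begin{proof}
Let $\nu'$ be any distribution on pairs. By (T1) and~\eqref{eq:subg},
\begin{equation}\label{eq:mean}
\norm{\E_{\nu'}\xi}^2\le2\KL(\nu'\|\nu)/\rho .
\end{equation}
Let $P$ be an orthogonal projection of rank $d$. Exponentiating~\eqref{eq:subg} and averaging over $r=\sqrt{\rho/2}\,PZ$ gives $\E_\nu e^{\rho\norm{P\xi}^2/4}\le2^{d/2}$. So $\E_{\nu'}\norm{P\xi}^2\le(4\KL(\nu'\|\nu)+2d)/\rho$ by (T1). Let $P$ project onto the eigenspaces of $\E_{\nu'}\xi\xi^T$ with eigenvalues above $4/\rho$. Then $2d/\rho\le\frac12\E_{\nu'}\norm{P\xi}^2$, so the sum of these eigenvalues satisfies
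\begin{equation}\label{eq:top}
\E_{\nu'}\norm{P\xi}^2\le8\KL(\nu'\|\nu)/\rho .
\end{equation}
If $\nu'$ is the conditional law of $\omega$ given $y$, then the mean of $\KL(\nu'\|\nu)$ is $\MI(\omega;y)+\KL(\mu\|\nu)$.

We claim that there is $y$ with $\MI(\omega;y)\le p$ such that $\E\norm{T_{y,z}-T_y}_{\tr}\le8n/L$ for all $z$ as in the statement. If not, we can choose $z_1,\ldots,z_N$ one after another so that, with $y_i=(z_1,\ldots,z_i)$ and $y_0$ constant,
\begin{equation}\label{eq:increments}
\MI(\omega;z_i\mid y_{i-1})\le p/N,\qquad\E\norm{T_{y_i}-T_{y_{i-1}}}_{\tr}>8n/L .
\end{equation}
By~\eqref{eq:top} we can write $T_{y_N}=T'+T''$, where both terms are positive semidefinite, $T'\preceq(4/\rho)\Id$, $\tr T'\le n$ and $\E\tr T''\le24p/\rho\le3n/L$. Form the block diagonal $2n\times2n$ matrix
$$
G=\frac{T'}n\oplus\Big(1-\frac{\tr T'}n\Big)\frac{\Id}n,
$$
and let $G_i=\E[G\mid y_i]$. These matrices have trace $1$ and eigenvalues in $[0,4/(\rho n)]$. So their entropies $-\tr G_i\ln G_i$ lie in $[\ln(\rho n/4),\ln(2n)]$, an interval of length at most $2L$. By the martingale property, the expected decrease of entropy in step $i$ equals $\E\tr G_i(\ln G_i-\ln G_{i-1})$. Now (T7) gives $\sum_i\E\norm{G_i-G_{i-1}}_{\tr}^2\le4L$, and so $\E\norm{G_i-G_{i-1}}_{\tr}\le2/L$ for some $i$. For this $i$,
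$$
\E\norm{T_{y_i}-T_{y_{i-1}}}_{\tr}\le2n/L+2\,\E\tr T''\le8n/L .
$$
This contradicts~\eqref{eq:increments} and proves the claim.

By~\eqref{eq:mean}, both $\E\norm{m_y}^2$ and $\E\norm{m_{y,z}}^2$ are at most $8p/\rho\le n/L$. The conditional expectation in~\eqref{eq:pin} equals $T_{y,z}-m_{y,z}m_y^T-m_ym_{y,z}^T+m_ym_y^T$. Each of the last three terms has expected trace norm at most $n/L$, and~\eqref{eq:pin} follows.
\end{proof}

Put
$$
s=\left\lceil\frac1{\varepsilon^2\rho}\right\rceil,\qquad a=\frac B{2s}\sqrt{\frac\pi2},\qquad b=L^3 .
$$
Then $sa^2\le400\varepsilon^2L$ and $a^2\le400L\rho$. For independent samples $\omega_1,\ldots,\omega_s$ from $\mu$ define
\begin{equation}\label{eq:w}
\bw^*=a\sum_{j=1}^s\abs{g_j}\,\bd(\omega_j).
\end{equation}
The number $a$ is chosen so that $\E H\bw^*=\xi(\omega_0)/2$.

\begin{proposition}\label{pr:spike}
There is a coupling of two copies $\bw_1,\bw_2$ of $\bw^*$ and two copies $\Gamma_1,\Gamma_2$ of $\Gamma$ such that
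$$
\E\norm{\xi(\omega_0)-H(\bw_1+\bw_2)-b(\Gamma_1-\Gamma_2)}\le C\varepsilon\sqrt n .
$$
\end{proposition}

\begin{proof}
Let $(\omega_j,y_j)$, $j\le s$, be independent copies of the pair $(\omega,y)$ from Lemma~\ref{lem:pin}. Put $\chi_j=\xi(\omega_j)-m_{y_j}$ and $V=a\sum_j\abs{g_j}\chi_j$. The vector $H\bw^*-V=a\sum_j\abs{g_j}m_{y_j}$ is a sum of independent terms and has mean $\xi(\omega_0)/2$. Hence
\begin{equation}\label{eq:maurey}
\E\norm{H\bw^*-V-\xi(\omega_0)/2}^2\le sa^2n/L\le400\varepsilon^2n .
\end{equation}
We show next that $V+b\Gamma$, with $\Gamma$ independent of $V$, is nearly symmetric:
\begin{equation}\label{eq:sym}
W_1(V+b\Gamma,\,-V+b\Gamma)\le C\varepsilon\sqrt n .
\end{equation}
Let $\omega_j'$ be a conditionally independent copy of $\omega_j$ given $y_j$. Define $\chi_j'$ and $V'$ from these copies, the same $y_j$ and fresh Gaussian numbers $g_j'$. Put
$$
X_\tau=\sqrt\tau\,V-\sqrt{1-\tau}\,V'+b\Gamma .
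$$
Let $F$ be smooth and $1$-Lipschitz with $\norm{\nabla^2F}_{op}\le1/r$. We differentiate $\E F(X_\tau)$ and apply to each $g_j$ and $g'_j$ the identity
$$
\E\,\abs g\,\phi(\abs g)=\sqrt{2/\pi}\,\phi(0)+\E\,\phi'(\abs g).
$$
The boundary terms $\phi(0)$ have mean zero. Indeed, when $g_j$ is set to $0$, the vector $X_\tau$ is independent of $\omega_j$ given $y_j$, while $\E[\chi_j\mid y_j]=0$. The same holds for the primed variables. Thus, for $0<\tau<1$,
\begin{equation}\label{eq:stein}
\frac d{d\tau}\E F(X_\tau)=\frac{a^2}2\sum_{j=1}^s\E\big\langle\chi_j\chi_j^T-\chi_j'(\chi_j')^T,\nabla^2F(X_\tau)\big\rangle .
\end{equation}
Given $y_j$, the pair $\omega_j$ is independent of all the other underlying variables. Condition on all of them except $\Gamma$, and bound the mutual information by the relative entropy between two shifts of $b\Gamma$. By Lemma~\ref{lem:tilt},
$$
\MI(\omega_j;X_\tau\mid y_j)\le\frac{a^2}{2b^2}\,\E_\mu\,\xi^T(A+\Id)\xi\le\frac{600\rho n}{L^5}\le\frac pN .
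$$
The same bound holds for $\omega_j'$. By Lemma~\ref{lem:pin} with $z=X_\tau$, replacing either $\chi_j\chi_j^T$ or $\chi_j'(\chi_j')^T$ by $T_{y_j}$ changes the $j$th expectation in~\eqref{eq:stein} by at most $11n/(Lr)$. After both replacements this expectation is zero. Hence
$$
\abs{\E F(X_1)-\E F(X_0)}\le\frac{11sa^2n}{Lr}\le\frac{4400\varepsilon^2n}r .
$$
Taking $r=\varepsilon\sqrt n$ and using (T5) and (T6), we obtain~\eqref{eq:sym}.

By~\eqref{eq:sym}, two copies $(\bw_i,V_i,\Gamma_i)$, $i=1,2$, of $(\bw^*,V,\Gamma)$ can be coupled so that $\E\norm{V_1+V_2+b(\Gamma_1-\Gamma_2)}\le C\varepsilon\sqrt n$. It remains to apply~\eqref{eq:maurey} to each copy.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:geom}]
Take the coupling from Proposition~\ref{pr:spike}. Given $\Gamma_i$, draw $\bu_i',\bu_i''$ according to the coupling from Proposition~\ref{pr:gauss}. Put
$$
\bu=\bw_1+\bw_2+\frac b{\sqrt2}\left(\bu_1'-\bu_1''-\bu_2'+\bu_2''\right).
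$$
Since $b\sigma\le1/L\le\varepsilon$, we have $\E\norm{\xi(\omega_0)-H\bu}\le C\varepsilon\sqrt n$. So this norm is at most $2C\varepsilon\sqrt n$ with probability at least $1/2$. The entries of $\bu$ sum to zero, and
$$
\abs{\supp\bu}\le4s+8mk\le C(\varepsilon^{-2}+(\ln L)^2)/\rho .
$$

Each of the six vectors that form $\bu$ has the law~\eqref{eq:mask} or~\eqref{eq:w}. So it is a sum of at most $\rho^{-2}$ independent terms. Two of its pairs share an index with probability at most $12\rho^{6}$. One of its Gaussian numbers exceeds $L$ in absolute value with probability at most $2\rho^{-2}e^{-L^2/2}$. With probability greater than $1/2$, neither happens for any of the six vectors. In that case, since $k\ge1/\rho$ and $3^{m/2}=\sigma^{-5}\le32L^{20}$,
$$
\norm{\bu}_\infty\le2aL+4bL\sqrt{3^m/k}\le L^{25}\sqrt\rho .
$$
Hence some outcome has all the required properties.
\end{proof}

\section{Lower bounds on the rate of complete traceability codes}\label{sec:lower}

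\begin{theorem}\label{th:lower}
There is an absolute constant $c>0$ such that the following holds for all sufficiently large $t$ and all $0<\varepsilon\le c$.
\begin{enumerate}
\item For every $0<\lambda\le1/t$,
$$
\liminf_{n\to\infty}R_L(n,t,\lambda,\varepsilon)\ge c\,\frac{\ln\min(t,1/\varepsilon)}t .
$$
With the same codes and the same noise, for an arbitrary attack vector, the dealer can find all pirates with $\lambda_i\ge\lambda$ without accusing any innocent user.
\item If $\theta\le c/\sqrt{t\ln t}$, then $\liminf_{n\to\infty}R_B(n,t,\theta,\varepsilon)\ge c\ln t/t$.
\end{enumerate}
\end{theorem}

Theorems~\ref{th:upper} and~\ref{th:lower} and the bound~\eqref{eq:count} give the following picture.

\begin{corollary}
Let $t$ be large and $\lambda\le1/(2t)$. The following bounds hold for the upper and lower limits of the rates as $n\to\infty$.
\begin{enumerate}
\item If $\varepsilon\le t^{-\beta}$ with a constant $\beta>0$, then $R_L=\Theta(\log t/t)$.
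\item If $\varepsilon$ is a sufficiently small constant, then $R_L$ lies between $\Omega(1/t)$ and $O((\log\log t)^2/t)$.
\item If $\varepsilon$ is a sufficiently small constant, then $R_B=\Theta(\log t/t)$ for $\theta\le c/\sqrt{t\ln t}$, and $R_B=O((\log\log t)^2/t)$ for $\theta\ge(\ln t)^{27}/\sqrt t$.
\end{enumerate}
\end{corollary}

For the averaging attack, claim 3 raises the admissible noise from the order $\sqrt n/t^2$ in~\cite{vorobyev} to the optimal order $\sqrt n/t$, with a smaller constant in the rate.

\begin{lemma}\label{lem:random}
Let $K$ exceed a large absolute constant, $K\le t^{1/8}$ and $M=\lfloor K^{n/(8t)}\rfloor$. For all large $n$ there is a matrix $E\in\{-1,1\}^{n\times M}$ such that, with $s_0=\lfloor ct/\ln K\rfloor$,
\begin{align}
\tfrac12\sqrt n\,\norm\bv\le\norm{E\bv}&\le2\sqrt n\,\norm\bv&&\text{for all $s_0$-sparse }\bv,\label{eq:rip}\\
K^{-1}\sqrt n\,\norm\bv\le\norm{E\bv}&\le C\sqrt{n\ln K}\,\norm\bv&&\text{for all $2t$-sparse }\bv.\label{eq:weakrip}
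\end{align}
\end{lemma}

\begin{proof}
Choose the entries independently and uniformly. Property~\eqref{eq:rip} is the restricted isometry property, which holds with probability tending to $1$ when $s_0\ln M\le cn$~\cite{baraniuk}. The upper bound in~\eqref{eq:weakrip} follows from it by splitting $\bv$ into $O(\ln K)$ parts of size at most $s_0$.

Let $\bv$ be a $2t$-sparse unit vector. Call the part outside its $s_0$ largest entries the tail. If the tail has norm at most $c_1/\sqrt{\ln K}$, where $c_1$ is a small constant, then the bounds just proved give $\norm{E\bv}\ge\sqrt n/4$.

Otherwise call $\bv$ spread. It then has $s_0$ entries of absolute value at least $a_0=c_1/\sqrt{2t\ln K}$. By the Erd\H{o}s--Littlewood--Offord inequality~\cite{erdos}, a coordinate of $E\bv$ falls into a given open interval of length $2a_0$ with probability at most $1/\sqrt{s_0}$. So it lies in $[-4/K,4/K]$ with probability at most
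$$
C\,\frac{1+1/(Ka_0)}{\sqrt{s_0}}\le\frac{C\ln K}K .
$$
If $\norm{E\bv}\le2\sqrt n/K$, then at least $3n/4$ coordinates lie in this interval. This has probability at most $2^n(C\ln K/K)^{3n/4}\le K^{-n/2}$.

For each set of $2t$ columns choose a $1/(K\sqrt{2t})$-net inside the set of spread unit vectors supported on it. The size of this net does not depend on $n$, and there are at most $M^{2t}\le K^{n/4}$ such sets. So, with probability tending to $1$, all points of the nets satisfy $\norm{E\bv}>2\sqrt n/K$. Any $2t$ columns form a matrix of norm at most $\sqrt{2tn}$, and the lower bound in~\eqref{eq:weakrip} follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Obtain $H$ from $E$ by replacing $-1$ with $0$. Then $H\bv=E\bv/2$ whenever the entries of $\bv$ sum to zero.

1. Take $K=\min(t^{1/8},1/(10\varepsilon))$. The dealer finds any attack vector $\bL'$ with $\norm{\bS-H\bL'}\le\delta$. By~\eqref{eq:weakrip}, $\norm{\bL-\bL'}\le4K\varepsilon\lambda<\lambda/2$. So the set $\{i:\lambda_i'>\lambda/2\}$ contains every user with $\lambda_i\ge\lambda$ and no user with $\lambda_i=0$.

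2. Take $K=t^{1/8}$. Let $\bL,\bL'$ be $\theta$-balanced, with supports $I\ne I'$ of sizes $q\ge r$. Then $r(\bL-\bL')=\bw+\bw'$, where $\bw=(r/q)\one_I-\one_{I'}$ and $\norm{\bw'}\le2\theta\sqrt t$. By~\eqref{eq:weakrip}, $\norm{E\bw'}\le\sqrt n/20$ if $c$ is small. It is enough to prove $\norm{E\bw}\ge\sqrt n/5$, because then $\norm{H\bL-H\bL'}\ge3\sqrt n/(40t)>2\delta$.

If $\norm\bw\ge K$, this follows from~\eqref{eq:weakrip}. Suppose $\norm\bw<K$. Let $P=I'$ if $r\le q/2$, and let $P$ be the symmetric difference of $I$ and $I'$ otherwise. The set $P$ is not empty and $1/2\le\abs{w_i}\le1$ on $P$. So $\abs P\le4K^2\le s_0/2$. Let $d=\abs{(I\cup I')\setminus P}$. If $d\le s_0/2$, then~\eqref{eq:rip} gives $\norm{E\bw}\ge\sqrt n/4$.

Let $d>s_0/2$. The vector $\bw$ is constant on $(I\cup I')\setminus P$ and has zero sum. So its part outside $P$ has norm at most $\abs P/\sqrt d=O(t^{-1/4}\sqrt{\ln t})$. Apply~\eqref{eq:weakrip} to this part and~\eqref{eq:rip} to the part on $P$. For large $t$ we get $\norm{E\bw}\ge\sqrt n/5$.
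\end{proof}

\begin{remark}\label{rem:gv}
An upper bound $O(1/t)$ in Theorem~\ref{th:upper} for some constant $\varepsilon\le1/12$ would settle a classical problem. Consider sign matrices in which the scalar products of distinct columns are at most $\alpha n$ in absolute value. The Gilbert--Varshamov bound gives rate $\Omega(\alpha^2)$, and to our knowledge the best upper bound has order $\alpha^2\log(1/\alpha)$~\cite{mrrw,alon}.

Suppose that, for a large $K$ and arbitrarily small $\alpha$, there are such matrices $E'$ with $e^{K^4\alpha^2n}$ columns and arbitrarily large $n$. Put $t=\lfloor1/(8K^2\alpha^2)\rfloor$, and place $M$ columns of $E'$ under the matrix $E$ from Lemma~\ref{lem:random}. Let $\bv$ be $2t$-sparse with $\norm\bv_\infty=1$. If $\norm\bv\ge K$, then $\norm{E\bv}\ge\sqrt n$. Otherwise $\norm\bv_1\le1/(2\alpha)$, and the scalar product with the column of the largest entry shows that $\norm{E'\bv}\ge\sqrt n/2$. We get codes of length $2n$ and asymptotic rate $(\log_2K)/(16t)$ for $\lambda$-bounded attacks with $\varepsilon\le1/12$. So a bound $O(1/t)$ would force $K=O(1)$, and the order $\alpha^2$ would be optimal.
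\end{remark}

\section{Conclusion}\label{sec:conclusion}

For linear attacks with coefficients at least $\lambda\le1/(2t)$, we found the order of the optimal rate when the noise level $\varepsilon$ is polynomially small in $t$, and we found it up to a factor $O((\log\log t)^2)$ when $\varepsilon$ is a small constant. In the second case almost all of the factor $\log t$ available against the averaging attack is lost.

Remark~\ref{rem:gv} explains why the remaining factor may be hard to remove completely. The range between the two cases also stays open, since Theorem~\ref{th:upper} improves on~\eqref{eq:count} only when $\varepsilon$ is well above $(\log t)^{-1/2}$. We expect that the term $\varepsilon^{-2}$ can be replaced by $\log(1/\varepsilon)$. Finally, the codes in Theorem~\ref{th:lower} are random, and we do not give an efficient tracing algorithm for them.

\end{document}
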